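\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\slr}{\mathfrak{sl}_\rho}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Periodic Feedback Gains for Compact Sets of Linear SISO Plants: ADRC with Arbitrarily Low Observer Gains, and a Trace Criterion for PID}
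\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what active disturbance rejection control (ADRC) can do with a slow observer when the plant is known only to lie in a compact set of minimal linear SISO plants. We keep the standard fourth-order extended state observer, with any constant Hurwitz gains however low, and let the feedback gains be periodic. One gain schedule stabilizes the whole set if and only if no plant has a zero at the origin. The order, the relative degree and the sign of the input coefficient may vary over the set, and the zeros may be unstable. If also no observer pole is uncontrollable, the Floquet multipliers of all the plants can be assigned at once to any accuracy, subject only to continuity and Liouville's trace formula. We prove the same assignment property for periodic PID control when the plants have no zero at the origin and share a relative degree of at least two. This gives an exact trace criterion for simultaneous stabilization. When the plants share an odd relative degree of at least three and a high-frequency gain, the trace also decides stabilization by a single periodic proportional gain. These are existence results: the feedback gains may be large and rapidly varying.
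\end{abstract}

\section{Introduction}

A designer with an accurate model can put the closed-loop eigenvalues of a minimal linear plant anywhere. A designer without one usually takes a controller of fixed structure and adjusts its gains. The most common structure is proportional-integral-derivative (PID) control. Exact regions of constant PID gains are now known for classes of uncertain second-order plants~\cite{ZZG}, but at higher orders there may be no stabilizing gains at all. Active disturbance rejection control (ADRC) was proposed as an alternative~\cite{Han}. It treats the plant as a chain of integrators and uses an extended state observer (ESO) to estimate everything else.

The usual guarantees for this type of controller assume a known relative degree, a known sign of the input coefficient, stable zero dynamics, and a sufficiently fast observer~\cite{Gao,FK}. Several works relax these requirements. The work~\cite{Herbst} reduces the gains of the bandwidth parameterization, and~\cite{ZT} shows that ADRC realizes a broad class of transfer functions. Our starting point is the paper of Berneburg, Shishika and Nowzari~\cite{BSN}. For third-order plants of relative degree three, they show that ADRC assigns arbitrary eigenvalues, whereas PID control cannot change the trace of the closed-loop matrix. Their gains are computed from the plant parameters. They leave open how to obtain such performance when the parameters are unknown, and they ask under what conditions ADRC can stabilize a plant whose state drives unstable disturbance dynamics.

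Constant gains limit what can be hoped for here. With a slow enough observer, no constant feedback gain stabilizes a given exponentially unstable plant (Remark~\ref{rm:constant}). Moreover, simultaneous stabilizability of even three plants by a time-invariant controller is not rationally decidable~\cite{BG}.

Periodic controllers can do more. They stabilize finite sets of plants~\cite{KPT,KY}, and Miller~\cite{Miller} obtains near-optimal performance over compact sets. These controllers have dynamics or sample-and-hold elements designed for the purpose. If the dynamics are fixed, as in ADRC and PID control, and only gains vary, one meets Brockett's problem of stabilization by time-varying memoryless output feedback~\cite{Brockett}. For one known plant, Leonov~\cite{Leonov} gives criteria in low dimensions. Moreau and Aeyels~\cite{MA} give sufficient conditions for odd relative degree, and~\cite{AWW} gives sufficient conditions using piecewise constant gains. For families of plants,~\cite{SW} assigns eigenvalues with a state feedback that depends on the parameter. In discrete time, some compact families cannot be stabilized by linear dynamic state feedback~\cite{SHW}. We know of no earlier exact criterion for stabilizing a continuum of plants of arbitrary order with periodic ADRC or PID gains.

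The goal of this work is to give such criteria and to determine which spectra can be assigned. The main contribution is Theorem~\ref{th:main}. Consider a compact family of distinct minimal systems with a common relative degree of at least three. We show that periodic gains on the output and its first derivative approximate the flow of \emph{any} continuous family of matrices with the same traces, uniformly over the family and at the end of any prescribed period. The theorem has two further cases, and together they give the following results.
\begin{itemize}
\item ADRC with any fixed Hurwitz observer gains and periodic feedback gains stabilizes a compact set of minimal plants exactly when none has a zero at the origin. We also find the supremum of the decay rates (Theorem~\ref{th:adrc}). This answers both questions of~\cite{BSN} for linear plants and periodic gains.
\item For a common relative degree of at least two, the trace obstruction of~\cite{BSN} is the only additional obstruction to periodic PID control (Theorem~\ref{th:pid}).
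\item For a common odd relative degree of at least three and a common high-frequency gain, the simultaneous version of Brockett's problem is solvable exactly when every trace is negative (Theorem~\ref{th:p}).
\end{itemize}

The proof borrows several ideas. We enlarge the set of available motions as in the Lie saturate method of Jurdjevic and Kupka~\cite{Jurdjevic}, and we use polynomial approximation in the parameter as in ensemble control~\cite{LK,ABS}. The main difficulty is that the unknown dynamics cannot be run backward. We handle it with a theorem on semigroups~\cite{ST} and two devices adapted from quantum computation: self-correcting sequences~\cite{BGT}, and comparison of one sequence run at two speeds~\cite{KLV}.

\section{Notation}

The unit vectors are $e_i$, the matrix units are $E_{ij}=e_ie_j^T$, and $J=\sum_{i<\rho}E_{i,i+1}\in\R^{\rho\times\rho}$. We write $\ad_XY=[X,Y]=XY-YX$. The real $\rho\times\rho$ matrices of determinant one form $SL_\rho$, and those of trace zero form $\slr$. A $\rho\times\rho$ generator is regarded as a larger matrix by padding with zeros, and $S\oplus I=\diag(S,I)$. The continuous real functions on a compact metric space $\Theta$ form $C(\Theta)$. All limits and $O(\cdot)$ terms are uniform on $\Theta$.

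\section{Canonical Form and ADRC}

A \emph{plant} is a nonzero, strictly proper, real transfer function $H=\nu/\pi$, with $\pi$ monic of degree $n$ and coprime to $\nu$. We use its controllable canonical realization
\begin{equation}\label{eq:plant}
\dot z=A_pz+B_pu+\delta,\qquad y=C_pz,
\end{equation}
where the constant disturbance $\delta$ is zero unless stated otherwise. A nonempty set $\cP$ of plants is \emph{compact} if finitely many orders occur and, for each order, the coefficients of $(\nu,\pi)$ form a compact set. The designer knows $\cP$, but not which member is present.

The controller is that of~\cite{BSN}, except that $K=[k_1\ k_2\ k_3]$ may depend on time. With $\tilde y=y-\hat x_1$,
\begin{equation}\label{eq:adrc}
\begin{gathered}
\dot{\hat x}_1=\hat x_2+g_1\tilde y,\quad
\dot{\hat x}_2=\hat x_3+g_2\tilde y,\quad
\dot{\hat x}_3=\hat d+\hat bu+g_3\tilde y,\quad
\dot{\hat d}=g_4\tilde y,\\
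u=-(K(t)\hat x+\hat d)/\hat b .
\end{gathered}
\end{equation}
The number $\hat b\ne0$ and the observer gain $G=[g_1\ g_2\ g_3\ g_4]^T$ are constant. We assume only that $g(s)=s^4+g_1s^3+g_2s^2+g_3s+g_4$ is Hurwitz, which makes each $g_i$ positive.

A \emph{schedule} is a piecewise constant, $T$-periodic choice of feedback gains that is the same for all plants. Gains \emph{stabilize $\cP$ with rate $\alpha>0$} if the closed-loop transition matrices satisfy $\|\Phi(t,t_0)\|\le c_0e^{-\alpha(t-t_0)}$ for $t\ge t_0$, with one $c_0$ for all plants. The \emph{multipliers} of a schedule are the eigenvalues of $\Phi(T)=\Phi(T,0)$. By compactness, a schedule has rate $\alpha$ if all multipliers of all plants have modulus less than $e^{-\alpha T}$.

\begin{remark}[Constant Gains]\label{rm:constant}
Fix $\hat b$ and a plant with a pole in the open right half-plane. If $\|G\|$ is small enough, no constant $K$ stabilizes that plant. The appendix gives a proof.
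\end{remark}

\subsection{Closed-Loop System}

Each loop that we study can be put in one form. Let a SISO triple $(A,B,c)$ with state $x$ depend continuously on $\theta\in\Theta$. Suppose its dimension is locally constant and its relative degree $\rho\ge2$ is constant, and set $\beta=cA^{\rho-1}B\neq0$. Let $\xi_i=cA^{i-1}x$ for $i\le\rho$. Let $\chi$ be the component of $x$ in $\mathcal N=\{x:\xi=0\}$ along $\operatorname{span}(B,\dots,A^{\rho-1}B)$. In these coordinates,
\begin{equation}\label{eq:canon}
\begin{bmatrix}\dot\xi\\ \dot\chi\end{bmatrix}
=A\begin{bmatrix}\xi\\ \chi\end{bmatrix}+\begin{bmatrix}\beta e_\rho\\0\end{bmatrix}v,
\qquad
A=\begin{bmatrix}A_0&e_\rho p\\ qe_1^T&Z\end{bmatrix},\qquad
A_0=J+e_\rho[a_1\ \cdots\ a_\rho].
\end{equation}
Thus $\chi\in\R^m$, $m\geq0$, is the state of disturbance dynamics driven by the output. We do not assume that $Z$ is stable.

By the Hautus test, $(A,c)$ is observable exactly when $(Z,p)$ is, and $(A,B)$ and $(Z,q)$ have the same uncontrollable eigenvalues. The entries in~\eqref{eq:canon} are continuous in $\theta$ once $\mathcal N$ has a continuous basis. In our applications either $\mathcal N$ is locally constant, or the system is controllable and $q,Zq,\dots,Z^{m-1}q$ is such a basis.

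We close the loop with $v=\kappa_1(t)\xi_1+\kappa_2(t)\xi_2$. The closed-loop matrix is
\begin{equation}\label{eq:cl}
A+\kappa_1(t)\beta E_{\rho1}+\kappa_2(t)\beta E_{\rho2}.
\end{equation}

\section{Eigenvalue Assignment with Unknown Plant Parameters}\label{sec:main}

We try to assign the whole transition matrix, and with it the multipliers.

\begin{problem}[Uniform Assignment]\label{prob}
Given a continuous matrix function $W$ on $\Theta$, find for every $T>0$ and $\eta>0$ a schedule such that~\eqref{eq:cl} satisfies $\|\Phi_\theta(T)-e^{TW(\theta)}\|<\eta$ for all $\theta$.
\end{problem}

We call $W$ \emph{attainable} if this can be done. The following assumption holds throughout this section.

\begin{assumption}\label{as}
The data in~\eqref{eq:canon} are continuous, $(Z,p)$ is observable for every $\theta$, and distinct $\theta$ give distinct transfer functions from $v$ to $\xi_1$. One of the following cases holds:
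\begin{itemize}
\item[(A)] $\rho\ge3$, and both gains are free;
\item[(B)] $\rho\ge3$ is odd, $\beta\equiv1$, $a_\rho\equiv0$, and $\kappa_2$ is required to be zero;
\item[(C)] $\rho=2$, $\beta\equiv1$, $m\ge1$, and both gains are free.
\end{itemize}
\end{assumption}

\subsection{Instantaneous Motions}

Continuous square matrix functions on $\Theta$, of size $\rho+m$, form a Banach algebra. Let $\cS$ be the closure of the set of pairs $(T,\Phi(T))$, $T\ge0$, produced by piecewise constant gains that do not depend on $\theta$. It is a semigroup, in which times add and matrices multiply. Define
\begin{align*}
\cW&=\{W:(t,e^{tW})\in\cS\text{ for all }t\ge0\},&
\cZ&=\{S:(0,S),(0,S^{-1})\in\cS\},\\
\cC&=\{X:(0,e^{tX})\in\cS\text{ for all }t\ge0\},&
\h&=\cC\cap(-\cC).
\end{align*}
Thus $\h$ consists of the directions that can be followed both ways in negligible time.

\begin{lemma}[Extension Rules]\label{lm:rules}
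Every $W\in\cW$ is attainable, and the following hold.
\begin{itemize}
\item[(R1)] $A\in\cW$ and $\cW+\h\subset\cW$. The set $\cC$ is a closed convex cone, $\h$ is a closed Lie algebra, and $\exp\h\subset\cZ$. Conjugation by $\cZ$ preserves $\cW$, $\cC$ and $\h$.
\item[(R2)] If $W_j\in\cW$, $\lambda_j\downarrow0$ and $\lambda_jW_j\to X$, then $X\in\cC$. In particular, $\beta E_{\rho i}\in\h$ if $\kappa_i$ is free.
\item[(R3)] If $X\in\h$, $W\in\cW$ and $\ad_X^2W\in\h$, then $[X,W]\in\h$.
\end{itemize}
\end{lemma}

\begin{proof}
To attain $W$, approximate $(t,e^{tW})$ for $t$ slightly less than $T$, and use zero gains for the remaining time. Rule (R1) follows from the closedness of $\cS$ and the Trotter and commutator product formulas, which hold in any Banach algebra. For (R2), note that $(t\lambda_j,e^{t\lambda_jW_j})\to(0,e^{tX})$, and apply this to $W_j=A\pm j\beta E_{\rho i}$. For (R3), we have $e^{s\ad_X}W\in\cW$, and the terms of degree at least two in $s$ lie in $\h$. Hence $W+s[X,W]\in\cW$ for all real $s$, and (R2) applies.
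\end{proof}

These rules let the first gain depend on the unknown $\beta$.

\begin{lemma}[Unknown Input Coefficient]\label{lm:beta}
For every continuous $f:\R\setminus\{0\}\to\R$, we have $f(\beta)E_{\rho1}\in\h$.
\end{lemma}

\begin{proof}
Only case (A) needs an argument. Say that a $\rho\times\rho$ matrix $X$ has \emph{depth} $d$ if $X_{ij}=0$ whenever $i-j<d$. Depths add under multiplication. A matrix of depth $\rho$ is zero, and so is a matrix of depth $\rho-1$ with zero first column.

Let $X$ have depth $d\ge1$. Its first row and last column vanish, so $[A,X]=[A_0,X]$. This matrix has depth $d-1$, and its first column is zero if that of $X$ is. Consequently $\ad_X^2A=0$ if $2d-1\ge\rho$, and also if $2d-1\ge\rho-1$ and $Xe_1=0$. In either situation, $X\in\h$ implies $[A,X]\in\h$ by (R3).

Let $d=\lfloor\rho/2\rfloor$, and suppose $\phi E_{\rho1}\in\h$ with $\phi\in C(\Theta)$. Repeating the preceding step shows that $\h$ contains
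\[
X=\ad_A^{\rho-1-d}(\phi E_{\rho1}),\qquad Y=\ad_A^{d-1}(\beta E_{\rho2}).
\]
Here $X$ has depth $d$ and $X_{d+1,1}=\phi$. The matrix $Y$ has depth $\rho-1-d$, zero first column, and $Y_{\rho,d+1}=\pm\beta$. Hence $[Y,X]=\pm\beta\phi E_{\rho1}$. Starting from $\phi=\beta$, we obtain $\beta^jE_{\rho1}\in\h$ for all $j\ge1$. Since $\beta$ ranges over a compact set that omits zero, the Weierstrass theorem finishes the proof.
\end{proof}

\subsection{The Nominal Problem}

In this subsection and the next, $\rho\ge3$. We first study the pure chain of integrators. A \emph{word} is a finite sequence of the letters
\begin{equation}\label{eq:letters}
e^{tJ}\ (t\ge0),\qquad I+f(\beta)E_{\rho1}\ (f\text{ continuous}),\qquad I+\kappa\beta E_{\rho2}\ (\kappa\in\R),
\end{equation}
where the third type is allowed only in case (A). The \emph{nominal value} of a word is the product of its letters.

We use the following theorem of San Martin and Tonelli~\cite[Sec.~6]{ST}. \emph{Let $\mathbb G$ be a connected noncompact simple Lie group with finite center. If a subsemigroup with nonempty interior acts transitively on $\mathbb G/\mathbb P$ for some proper parabolic subgroup $\mathbb P$, then it equals $\mathbb G$.} We need it only for $SL_\rho$ and the real symplectic group $Sp_\rho$ acting on the projective space of $\R^\rho$.

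\begin{lemma}[Nominal Assignment]\label{lm:nominal}
The nominal values form a group, and this group contains every constant matrix in $SL_\rho$.
\end{lemma}

\begin{proof}
We first identify the Lie algebra $\mathfrak g$ generated by $J$ and $E_{\rho1}$ (see also~\cite{DG}). The matrix $\ad_J^{\rho-1}E_{\rho1}$ is diagonal, with $i$th entry $(-1)^{i-1}\binom{\rho-1}{i-1}$. Bracketing with it multiplies $E_{i,i+1}$ by $(-1)^{i-1}\binom{\rho}{i}$.

For odd $\rho$ these numbers are distinct. So $\mathfrak g$ contains each summand $E_{i,i+1}$ of $J$, and $\mathfrak g=\slr$. For even $\rho$, both generators preserve the symplectic form $\sum_i(-1)^ix_iy_{\rho+1-i}$, and the numbers coincide only for $i$ and $\rho-i$. So $\mathfrak g$ contains the simple root vectors $E_{i,i+1}+E_{\rho-i,\rho-i+1}$ and the lowest root vector $E_{\rho1}$ of $\mathfrak{sp}_\rho$, and $\mathfrak g=\mathfrak{sp}_\rho$.

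Let $\mathbb G$ be $SL_\rho$ or $Sp_\rho$ accordingly. Let $\mathbb S$ be the semigroup generated by the letters $e^{tJ}$ and $I+\kappa E_{\rho1}$, $\kappa\in\R$. By the accessibility theorem~\cite[Ch.~3]{Jurdjevic}, it has nonempty interior in $\mathbb G$.

We show that $\mathbb S$ is transitive on nonzero vectors. Along such a word, $\xi_1(t)$ is a spline of degree less than $\rho$, and the state lists its derivatives. At a knot $t_i$, the derivative of order $\rho-1$ may jump by any multiple of $\xi_1(t_i)$. Let $P_0$ and $P_1$ be the polynomials determined by given nonzero states at times $0$ and $1$. Choose knots $0<t_0<\dots<t_\rho<1$ with $P_0(t_0)\neq0$ and $P_1(t_\rho)\ne0$. The polynomials $(t-t_i)^{\rho-1}$ span those of degree less than $\rho$, so some spline with these knots equals $P_0$ before $t_0$ and $P_1$ after $t_\rho$. The B-spline on these knots is positive on $(t_0,t_\rho)$ and zero elsewhere. Adding a suitable multiple of it makes our spline nonzero at every knot, and then all its jumps are admissible.

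The quoted theorem now gives $\mathbb S=\mathbb G$. In particular $e^{-tJ}$ is a nominal value, so the nominal values form a group. For odd $\rho$ we are done.

Let $\rho$ be even, so that case (A) holds. Set $b=e_\rho$, $c=e_1^T$, $b'=e^Jb$ and $c'=ce^{-J}$. Then $cb=c'b'=0$, while $cb'$ and $c'b$ are nonzero. The nominal values $I+f(\beta)bc$ and $I+f(\beta)b'c'$ fix $\ker c\cap\ker c'$ pointwise. On the complement $\operatorname{span}(b,b')$ they act as the two kinds of elementary $2\times2$ matrices. So some product $S$ of them sends $b$ to $b/\beta$ and $b'$ to $\beta b'$.

The row $e_2^TS^{-1}-e_2^T$ vanishes on $b$ and on $\ker c\cap\ker c'$, hence on $\ker c$. It therefore equals $f_0(\beta)c$ for a continuous $f_0$, and
\[
S(I+\kappa\beta E_{\rho2})S^{-1}=(I+\kappa E_{\rho2})(I+\kappa f_0(\beta)E_{\rho1}).
\]
Thus $I+\kappa E_{\rho2}$ is a nominal value for every $\kappa$. Since $E_{\rho2}\notin\mathfrak{sp}_\rho$ and $\mathfrak{sp}_\rho$ is a maximal subalgebra of $\slr$, these matrices and $Sp_\rho$ generate $SL_\rho$.
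\end{proof}

\subsection{Canceling the Plant Parameters}

If a word is run on a short time scale $\eps$, every plant looks nominal in scaled coordinates. However, returning to the original coordinates multiplies errors by as much as $\eps^{1-\rho}$. The unknown parameters must therefore be canceled to high order.

Let $\tau=\tr A_0/\rho$ and $\Delta_\eps=\diag(1,\eps,\dots,\eps^{\rho-1})$. For a word $w$, let $\Psi_w(\eps)$ be the product obtained on replacing the letters~\eqref{eq:letters} by
\begin{equation}\label{eq:fast}
e^{\eps t(A_0-\tau I)},\qquad I+\eps^{1-\rho}f(\beta)E_{\rho1},\qquad I+\eps^{2-\rho}\kappa\beta E_{\rho2}.
\end{equation}
Set $w(\eps)=\Delta_\eps\Psi_w(\eps)\Delta_\eps^{-1}$. We have $\Delta_\eps E_{ij}\Delta_\eps^{-1}=\eps^{i-j}E_{ij}$, and so
\[
\Delta_\eps(\eps A_0)\Delta_\eps^{-1}=J+\sum_{j=1}^\rho\eps^{\rho+1-j}a_jE_{\rho j}.
\]
Hence $w(\eps)$ is an entire power series in $\eps$ whose coefficients are continuous in $\theta$. Its determinant is one, and $w(0)$ is the nominal value.

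For $l\ge1$, let $V_l$ be the set of matrix functions $M$ such that $w(\eps)=I+\eps^lM+O(\eps^{l+1})$ for some word $w$. Every such $M$ is traceless, and concatenation shows that $V_l$ is closed under addition.

\begin{lemma}[Self-Correction]\label{lm:inverse}
For every $l\ge1$:
\begin{itemize}
\item[(i)] for each word $w$ there is a word $\bar w$ with $\bar w(\eps)=w(\eps)^{-1}+O(\eps^l)$;
\item[(ii)] $V_l$ is an additive group, invariant under every constant linear map $\slr\to\slr$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) for $l=1$ is Lemma~\ref{lm:nominal}. Assume it for some $l$. Let $\Gamma$ be the group of signed permutation matrices of determinant one. Since $\rho\ge3$, only scalar matrices commute with $\Gamma$. Thus $\sum_{S\in\Gamma}SMS^{-1}=0$ for traceless $M$.

For each $S\in\Gamma\setminus\{I\}$, choose a word $w_S$ with nominal value $S$ and a word $\bar w_S$ as in (i). Then $w_S\bar w_S$ gives an element $M_S\in V_l$. Put $\Sigma=\sum_{S\neq I}M_S\in V_l$. If a word $w$ gives $M\in V_l$, then $w_Sw\bar w_S$ gives $SMS^{-1}+M_S$. Summing over $S\ne I$ shows that
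\[
M\in V_l\quad\Longrightarrow\quad\Sigma-M\in V_l .
\]
The choice $M=2\Sigma$ gives $-\Sigma\in V_l$. It follows that $-M\in V_l$ for all $M\in V_l$, so $V_l$ is a group. Now take any $w$, with $\bar w$ as in (i). If $\bar ww$ gives $M\in V_l$, multiply $\bar w$ on the left by a word that gives $-M$. This proves (i) for $l+1$ and completes the induction.

By (i) for $l+1$ and Lemma~\ref{lm:nominal}, $V_l$ is invariant under conjugation by $SL_\rho$. The difference of the conjugations by $I+tE_{ij}$ and $I-tE_{ij}$, for $i\ne j$, is $2t\ad_{E_{ij}}$. So $V_l$ is invariant under the real associative algebra generated by the maps $\ad_{E_{ij}}$. The adjoint representation of $\slr$ is absolutely irreducible, so by Burnside's theorem this algebra contains all linear maps.
\end{proof}

\begin{lemma}[Instantaneous Dilation]\label{lm:dilation}
Let $\Lambda=\diag(2^{(\rho+1)/2-i})_{i=1}^\rho$. There is a continuous lower triangular $L(\theta)$ with diagonal $\Lambda$ such that $L\oplus I\in\cZ$.
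\end{lemma}

\begin{proof}
For such an $L$, write $L_\eps=\Delta_\eps L\Delta_\eps^{-1}$. This matrix and its inverse are polynomial in $\eps$. We claim that for each $l\geq1$ there are $L$ and a word $w$ with
\begin{equation}\label{eq:claim}
w(\eps)=L_\eps\big(I+\eps^lM+O(\eps^{l+1})\big)
\end{equation}
for some $M$, which is necessarily traceless. For $l=1$, take $L=\Lambda$ and use Lemma~\ref{lm:nominal}.

Suppose~\eqref{eq:claim} holds. Let $w^\sharp$ be $w$ with each $t$, $f$ and $\kappa$ replaced by $2t$, $2^{1-\rho}f$ and $2^{2-\rho}\kappa$. Then $\Psi_{w^\sharp}(\eps)=\Psi_w(2\eps)$, so $w^\sharp(\eps)=\Delta_2^{-1}w(2\eps)\Delta_2$. Hence $w^\sharp$ satisfies~\eqref{eq:claim} with the same $L$ and with $M^\sharp_{ij}=2^{l-i+j}M_{ij}$. Multiplying on the left by a word that inverts $w$ up to $O(\eps^{l+1})$ gives $M^\sharp-M\in V_l$.

Let $M'$ be the part of $M$ on the subdiagonal $i-j=l$. Consider the linear map that divides entry $(i,j)$ by $1-2^{l-i+j}$ when $i-j\ne l$ and deletes it otherwise. It preserves $\slr$ and sends $M^\sharp-M$ to $M'-M$. So $M'-M\in V_l$ by Lemma~\ref{lm:inverse}. Multiplying $w$ on the right by a corresponding word gives~\eqref{eq:claim} for $l+1$, with $L(I+M')$ in place of $L$. This proves the claim.

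Take $l=\rho$, and take $\bar w$ from Lemma~\ref{lm:inverse}(i) with the same $l$. Then $\Psi_w(\eps)=L+O(\eps)$ and $\Psi_{\bar w}(\eps)=L^{-1}+O(\eps)$.

It remains to include $\chi$. Define $\Phi_w(\eps)$ like $\Psi_w(\eps)$, but with $e^{\eps tA}$ as the first factor in~\eqref{eq:fast}. Let $t_w$ be the sum of the times in $w$. By Lemma~\ref{lm:beta} and (R2), $(\eps t_w,\Phi_w(\eps))\in\cS$. After conjugation by $\Delta_\eps\oplus I$, the matrix $\eps A$ has a bounded upper left block, upper right block $\eps^\rho e_\rho p$, lower left block $\eps qe_1^T$, and lower right block $\eps Z$. The other two factors become block diagonal and independent of $\eps$. Expanding in the off-diagonal blocks by variation of constants gives
\[
(\Delta_\eps\oplus I)\Phi_w(\eps)(\Delta_\eps\oplus I)^{-1}=
\begin{bmatrix}e^{\eps t_w\tau}w(\eps)+O(\eps^{\rho+1})&O(\eps^\rho)\\ O(\eps)&I+O(\eps)\end{bmatrix}.
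\]
Undoing the conjugation multiplies the upper blocks by at most $\eps^{1-\rho}$ and does not enlarge the lower ones. Thus $\Phi_w(\eps)\to L\oplus I$. In the same way, $\Phi_{\bar w}(\eps)\to L^{-1}\oplus I$.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Uniform Assignment]\label{th:main}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(i)] If $(Z,q)$ is controllable for every $\theta$, then every continuous $W$ with $\tr W=\tr A$ is attainable. In case (C), it suffices that $\tr W-\tr A$ be constant.
\item[(ii)] In case (C), with or without controllability, the matrix
\[
A+\begin{bmatrix}-\kappa I&\kappa e_1F\\0&0\end{bmatrix}
\]
is attainable for every $\kappa\in\R$ and every continuous row $F(\theta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cM=\{\phi\in C(\Theta):\phi\,\slr\subset\h\}$. It is a closed algebra, because $[\slr,\slr]=\slr$. Once we know that $\slr\subset\h$, the simplicity of $\slr$ shows that $\phi\in\cM$ whenever $\phi X\in\h$ for one nonzero $X\in\slr$. Steps 1 to 3 show that $\h$ contains $\slr$ and each off-diagonal block of $A$.

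\emph{Step 1: The chain, for $\rho\ge3$.} The matrix $L$ of Lemma~\ref{lm:dilation} has distinct eigenvalues. So $L=U\Lambda U^{-1}$, where $U(\theta)$ is continuous and lower triangular with unit diagonal. Replace $\xi$ by $U^{-1}\xi$, which does not affect statement (i). Now $\Lambda\oplus I\in\cZ$. The matrices $e_\rho p$, $qe_1^T$ and $E_{\rho1}$ are unchanged. The new $A_0$ is $J$ plus a lower triangular matrix, and its $(1,1)$ entry is $\sigma=U_{21}$. The matrix $\beta E_{\rho2}$ becomes $\beta(E_{\rho2}+\sigma E_{\rho1})$.

Conjugation by $\Lambda\oplus I$ multiplies $E_{ij}$ by $2^{j-i}$ and shrinks both off-diagonal blocks of $A$. Hence
\[
2^{-j}(\Lambda\oplus I)^jA(\Lambda\oplus I)^{-j}\to J,
\]
and $J\in\cC$ by (R2). In case (A), $E_{\rho2}$ and $E_{\rho1}$ are scaled by different factors, so $\beta E_{\rho2}$ and $\beta\sigma E_{\rho1}$ lie in $\h$ separately. Every letter~\eqref{eq:letters} can therefore be executed in zero time. Lemma~\ref{lm:nominal} gives $SL_\rho\oplus I\subset\cZ$, and so $\slr\subset\h$.

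\emph{Step 2: The blocks of $A$, for $\rho\ge3$.} Fix distinct $i,j\le\rho$. Conjugate $A$ by the diagonal matrix with $\lambda$ in position $i$, $1/\lambda$ in position $j$, and ones elsewhere. Dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $(A_0)_{ij}E_{ij}\in\cC$. Changing the signs of coordinate $i$ and of a third coordinate of $\xi$ gives its negative. So $(A_0)_{ij}\in\cM$.

The same argument applies to the conjugate of $A$ by $I+E_{ij}$, whose $(i,j)$ entry is $(A_0)_{ij}-(A_0)_{ji}+(A_0)_{jj}-(A_0)_{ii}$. So differences of diagonal entries lie in $\cM$. In case (A), $\sigma\in\cM$, because $\beta\sigma\in\cM$ by Step 1 and $1/\beta\in\cM$ by Lemma~\ref{lm:beta}. In case (B), $\tr A_0=0$. Either way, $\cM$ contains $\beta$ and every entry of $A_0$.

Subtracting $A_0-\tau I\in\h$ from $A$ gives an element of $\cW$ with upper left block $\tau I$. Conjugate it by the diagonal matrix above with $(i,j)=(\rho,2)$, divide by $|\lambda|$, and let $\lambda\to\pm\infty$. This shows that the block $e_\rho p$ lies in $\h$. The choice $(i,j)=(2,1)$ does the same for $qe_1^T$.

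\emph{Step 3: Case (C).} Here $E_{21},E_{22}\in\h$ and $\ad_{E_{21}}^2A=-2E_{21}$. By (R3),
\[
[A,E_{21}]=E_{11}-E_{22}+a_2E_{21}\in\h .
\]
Bracketing with $E_{22}$ gives $a_2E_{21}\in\h$, and hence $E_{11}\in\h$. Conjugating $A$ by $\diag(\lambda,1/\lambda)\oplus I$ and dividing by $\lambda^2$ gives $E_{12}\in\cC$. Then $E_{12}-E_{21}\in\cC$ generates a periodic group, so it lies in $\h$. Thus $\h$ contains all constant $2\times2$ matrices, and $a_2\in\cM$. Also $\lambda I\oplus I\in\cZ$ for all $\lambda\ne0$. Conjugating $A$ by this matrix and using (R2), with $\lambda\to\pm\infty$ and with $\lambda\to\pm0$, puts both off-diagonal blocks of $A$ in $\h$.

\emph{Step 4: The disturbance dynamics.} Let $\mathsf R$ be the space of continuous rows $p'$ such that every upper right block $e_ip'$ lies in $\h$. Let $\mathsf C$ be the space of continuous columns $q'$ such that every lower left block $q'e_i^T$ lies in $\h$. Bracketing with $X\in\slr$ multiplies an upper right block on the left by $X$, and products of such $X$ span all $\rho\times\rho$ matrices. So every row of an upper right block in $\h$ belongs to $\mathsf R$, and likewise for columns. In particular $p\in\mathsf R$ and $q\in\mathsf C$. The same brackets show that multiplication by $\cM$ preserves $\mathsf R$ and $\mathsf C$.

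Let $\cA=\cM$ if $\rho\ge3$. If $\rho=2$, let $\cA$ be the set of all functions in $C(\Theta)$ that preserve $\mathsf R$ and $\mathsf C$ under multiplication. In both cases $\cA$ is a closed algebra that contains $\cM$, contains the constants, and preserves $\mathsf R$ and $\mathsf C$.

By Steps 2 and 3, $W_0=\diag(A_0,Z)\in\cW$. If $X$ is the block $e_ip'$ or $q'e_i^T$, with $p'\in\mathsf R$ or $q'\in\mathsf C$, then $\ad_X^2W_0=0$. By (R3), $\h$ contains the blocks
\begin{equation}\label{eq:blocks}
A_0e_ip'-e_ip'Z,\qquad Zq'e_i^T-q'e_i^TA_0 .
\end{equation}
Take $i=1$ and read off the first row and the first column, respectively. Since $(A_0)_{11}\in\cM$, we get $p'Z\in\mathsf R$ and $Zq'\in\mathsf C$. For $\rho=2$, the blocks~\eqref{eq:blocks} also give $a_1p'\in\mathsf R$ and $a_1q'\in\mathsf C$, so $a_1\in\cA$. Finally, the bracket of the blocks $e_1pZ^j$ and $qe_2^T$ is $(pZ^jq)E_{12}$, so $pZ^jq\in\cM$ for all $j\ge0$.

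Thus $\cA$ contains $\beta$, the entries of $A_0$, and all $pZ^jq$. These determine the transfer function from $v$ to $\xi_1$, so they separate the points of $\Theta$. By the Stone--Weierstrass theorem, $\cA=C(\Theta)$.

\emph{Step 5: Conclusion.} By observability, $p,pZ,\dots,pZ^{m-1}$ is a basis of rows at each $\theta$. Hence $\mathsf R$ contains all continuous rows. With Step 3 and (R1), this proves (ii).

Under controllability, $\mathsf C$ likewise contains all continuous columns. On the open and closed set where $m\ge1$, the off-diagonal blocks generate all continuous traceless matrices as a Lie algebra. Where $m=0$ we have $\rho\ge3$, and $\cM=C(\Theta)$ gives the same conclusion. So $W-A\in\h$, where in case (C) a multiple of $E_{22}$ accounts for a constant trace. Hence $W\in\cW$.
\end{proof}

\begin{remark}[Recovering Model-Based Performance]
The schedule does not depend on $\theta$, but the target does. For instance, in (i) we may take $W=A+BF$ for any continuous model-based state feedback $F(\theta)$ with $FB=0$. We may also take the companion matrix of any continuous family of monic real polynomials whose roots sum to $\tr A$. The approximation holds at the end of the period, and we claim nothing about the size of the state within it.
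\end{remark}

\begin{remark}[Parity]
Case (B) does not extend to even $\rho$. With one gain, the transition matrix of the plant $1/s^\rho$ then stays in $Sp_\rho$.
\end{remark}

\section{ADRC with a Slow Observer and Unstable Disturbance Dynamics}

Call a root $\lambda$ of $g$ \emph{matched} if $\lambda^3H(\lambda)=\hat b$ for some $H\in\cP$. At such a root, a plant agrees with the model used in the observer. Let $\alpha_*>0$ be the least value of $-\operatorname{Re}\lambda$ over the matched roots, with $\alpha_*=\infty$ if there are none. If no plant has a pole at the origin, then no root is matched once $\|G\|$ is small enough.

\begin{theorem}[ADRC with Arbitrary Observer Gains]\label{th:adrc}
Let $\cP$ be compact, $g$ Hurwitz, $\hat b\ne0$ and $T>0$.
\begin{itemize}
\item[(i)] A schedule $K(t)$ in~\eqref{eq:adrc} that stabilizes $\cP$ exists if and only if no plant in $\cP$ has a zero at the origin. In that case every rate $\alpha<\alpha_*$ is achieved, and no rate above $\alpha_*$ is. Every stabilizing schedule gives $y(t)\to0$ for every constant $\delta$.
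\item[(ii)] Suppose that no plant has a zero at the origin and no root is matched. Let $Q_H$ be monic real polynomials of degree $n+4$, continuous in $H\in\cP$, with roots $\lambda_i(H)$. Suppose $\sum_i\lambda_i(H)-\tr A_p$ is constant on $\cP$. Then for every $\eta>0$, one schedule places the multipliers of every $H\in\cP$, suitably ordered, within $\eta$ of the numbers $e^{T\lambda_i(H)}$.
\end{itemize}
\end{theorem}

The closed-loop trace is $\tr A_p-g_1-k_3(t)$. By Liouville's formula, the condition on the sum of the roots in (ii) is therefore necessary.

\begin{proof}
Any solution of $A_pz+B_pu+\delta=0$, $C_pz=0$ gives an equilibrium for every $K(t)$, with $\hat x=0$ and $\hat d=-\hat bu$. If the plant has a zero at the origin, there is a nonzero solution with $\delta=0$, so stabilization is impossible. Otherwise there is a solution for each $\delta$, and stability implies $y\to0$. Assume from now on that no plant has a zero at the origin.

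\emph{Canonical form.} Let $\mu=g_2/g_1$ and $\gamma=g_3-\mu g_2$. For a constant $k_0>0$ to be chosen, set
\[
\xi_1=\hat x_2-\mu\hat x_1,\qquad \xi_2=\hat x_3-\mu\hat x_2,\qquad
\hat bu+\hat d=\mu\hat x_3-k_0\hat x_1+v .
\]
Then~\eqref{eq:adrc} gives
\begin{equation}\label{eq:xi}
\dot\xi_1=\xi_2,\qquad \dot\xi_2=v-k_0\hat x_1+\gamma\tilde y,\qquad \dot{\hat x}_1=\xi_1+\mu\hat x_1+g_1\tilde y .
\end{equation}
For every plant, the plant and observer together form a system with $\rho=2$, $\beta=1$ and $m=n+2$. The subspace $\mathcal N$ depends only on $n$. Every feedback $v=\kappa_1\xi_1+\kappa_2\xi_2$ corresponds to a choice of $K$. We verify the rest of Assumption~\ref{as}, with $\Theta=\cP$.

\emph{Distinct transfer functions.} After a Laplace transform, the last two equations of~\eqref{eq:xi} determine $\hat x_1$ and $\tilde y$ from $v$ and $\xi_1$, because $\gamma(s-\mu)-g_1k_0\not\equiv0$. So $\xi_1/v$ determines $y/v$ and $u/v$. The latter is nonzero, since $u=0$ would force $y=0$ and $\xi_1=0$. Hence $\xi_1/v$ determines $H=y/u$.

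\emph{Observability.} Consider an eigenvector with eigenvalue $\lambda$, with $v=0$ and $\xi_1=\xi_2=0$. Then $k_0\hat x_1=\gamma\tilde y$ and $(\lambda-\mu)\hat x_1=g_1\tilde y$.

If $\hat x_1=0$, then $\hat x=0$, $y=0$, $\lambda\hat d=0$ and $\hat bu=-\hat d$. For $\hat d=0$ this contradicts the observability of the plant. For $\hat d\ne0$ it gives a zero at the origin.

Otherwise, normalize $\hat x_1=1$. Then $\gamma\ne0$ and $\lambda=\mu+g_1k_0/\gamma$. For large $k_0$,
\[
y=1+k_0/\gamma,\qquad \hat bu=\mu^3-k_0-g_4k_0/(\gamma\lambda).
\]
As $k_0\to\infty$, we have $|\lambda|\to\infty$ and $y/u\to-\hat b/\gamma\ne0$. But $y/u=H(\lambda)$ tends to zero uniformly on $\cP$. So one large $k_0$ makes all the systems observable.

\emph{Uncontrollable eigenvalues.} These are unchanged by state feedback, so we compute them with $u$ as the input. Let $(\psi,\zeta)$ be a left eigenvector that annihilates the input vector, where $\psi$ acts on the plant and $\zeta$ on the observer. The plant is controllable, so $\zeta\ne0$. It follows that $g(\lambda)=0$ and, up to scale, $\zeta=(\lambda^3,\lambda^2,\lambda,1)$. Since $\zeta G=-\lambda^4$, the remaining conditions are
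\[
\psi(\lambda I-A_p)=-\lambda^4C_p,\qquad \psi B_p+\hat b\lambda=0 .
\]
As $\lambda\neq0$ and the plant is observable, the first equation is solvable exactly when $\lambda$ is not a pole. The second then reads $\lambda^3H(\lambda)=\hat b$. So the uncontrollable eigenvalues that occur over $\cP$ are exactly the matched roots, and no rate above $\alpha_*$ is possible. If there are none, Theorem~\ref{th:main}(i) applied to the companion matrix of $Q_H$ proves (ii).

\emph{Stabilization.} Let $0<\alpha<\alpha_*$, so that $(Z+\alpha I,q)$ is stabilizable for every plant. The stabilizing Riccati solution with identity weights is continuous in the data. It gives a continuous $F$ with $Z+qF+\alpha I$ Hurwitz. Let $P>0$ be the continuous solution of the Lyapunov equation for this matrix with right-hand side $-I$.

Let $W$ be the matrix in Theorem~\ref{th:main}(ii), and put $\omega=\xi-e_1F\chi$. Along the flow of $W$ we have $\dot\chi=(Z+qF)\chi+q\omega_1$, while $\dot\omega+\kappa\omega$ is linear in $(\omega,\chi)$ and independent of $\kappa$. So $V=\chi^TP\chi+\|\omega\|^2$ satisfies
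\[
\dot V+2\alpha V\le-\|\chi\|^2+c_1\|\chi\|\|\omega\|-(2\kappa-c_1)\|\omega\|^2,
\]
with $c_1$ independent of $\kappa$ and of the plant. For large $\kappa$, all eigenvalues of $W$ have real part less than $-\alpha$. A schedule that approximates $e^{TW}$ closely enough has rate $\alpha$.
\end{proof}

\section{PID and Proportional Control}

The trace argument of~\cite{BSN} shows that PID control can fail. We now prove its converse for periodic gains. Consider
\begin{equation}\label{eq:pid}
u=-k_P(t)y-k_I(t)y_I-k_D(t)\dot y,\qquad \dot y_I=y,
\end{equation}
and define
\[
\alpha_{\rm PID}=\sup_{k\in\R}\ \min_{H\in\cP}\ \frac{k\,C_pA_pB_p-\tr A_p}{n+1}.
\]

\begin{theorem}[Trace Criterion for PID]\label{th:pid}
Let $\cP$ be compact with a common relative degree $r\ge2$, and let $T>0$. A schedule in~\eqref{eq:pid} that stabilizes $\cP$ exists if and only if no plant has a zero at the origin and $\alpha_{\rm PID}>0$. In that case every rate below $\alpha_{\rm PID}$ is achieved with constant $k_D$. No locally integrable gains achieve a rate above $\alpha_{\rm PID}$.

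Moreover, suppose that no plant has a zero at the origin, and fix a constant $k_D$. Then every continuous $W$ with $\tr W=\tr A_p-k_DC_pA_pB_p$ is attainable by schedules $k_P,k_I$.
\end{theorem}

\begin{proof}
If a plant has a zero at the origin, there is a nonzero row $(\psi,\psi_0)$ with $\psi A_p+\psi_0C_p=0$ and $\psi B_p=0$. Then $\psi z+\psi_0y_I$ is constant for every input, so stabilization is impossible.

Suppose some gains achieve rate $\alpha$, and let $k$ be the mean of $k_D$ on $[0,t]$. For every plant, Liouville's formula gives
\[
e^{t(\tr A_p-kC_pA_pB_p)}=\det\Phi(t,0)\le(c_0e^{-\alpha t})^{n+1}.
\]
Hence $\alpha_{\rm PID}\ge\alpha-t^{-1}\log c_0$, and we let $t\to\infty$.

Conversely, fix $k_D$ and write $u=-k_D\dot y+v$. The transfer function from $v$ to $y_I$ is $\nu/\big(s(\pi+k_Ds\nu)\big)$. It determines $H$ and has relative degree $\rho=r+1\ge3$. It has no cancellations when $\nu(0)\ne0$, so the system with state $(z,y_I)$ is minimal. Since $\xi_1=y_I$ and $\xi_2=y$, case (A) of Theorem~\ref{th:main} gives the last assertion. The choice $W=(n+1)^{-1}(\tr A_p-k_DC_pA_pB_p)I$, with suitable $k_D$, gives the rates.
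\end{proof}

\begin{remark}[Relative Degree at Least Three]
For $r\ge3$, the condition $\alpha_{\rm PID}>0$ says that the poles of each plant have a negative sum, and PI control suffices. A varying $k_I$ need not reject constant disturbances exactly. To retain that property, fix $k_I\neq0$ and vary $k_P$ and $k_D$ instead. Case (A) applies with $\rho=r$ to the minimal systems $s\nu/(s\pi+k_I\nu)$ and gives the same rates.
\end{remark}

\begin{theorem}[One Periodic Gain]\label{th:p}
Let $\cP$ be compact, with a common odd relative degree $r\ge3$ and a common value of $C_pA_p^{r-1}B_p$. Let $T>0$. A schedule $u=-k(t)y$ that stabilizes $\cP$ exists if and only if $\tr A_p<0$ for every plant. The supremum of the rates is then $\min_\cP(-\tr A_p/n)$.
\end{theorem}

\begin{proof}
Necessity and the upper bound follow from Liouville's formula as before. For sufficiency, scale the input so that $\beta=1$. Write $1/H(s)=s^r-a_rs^{r-1}+O(s^{r-2})$ as $s\to\infty$, and let $\tau=a_r/r$. The shifted plants $H(s+\tau)$ form a compact set $\Theta$ on which $a_r=0$, so case (B) applies to $\Theta$. Attain the scalar matrix $(\tr A_p/n-\tau)I$. For any $k(t)$, the transition matrix of the original loop is similar to $e^{\tau T}$ times that of the shifted loop. So all its multipliers approach $e^{T\tr A_p/n}$, uniformly on $\cP$.
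\end{proof}

In ADRC, the observer supplies both the odd relative degree and the known high-frequency gain.

\begin{corollary}[ADRC with One Periodic Gain]\label{co:one}
In Theorem~\ref{th:adrc}, suppose that every plant has relative degree at least three and no zero at the origin, and that no root is matched. Then every rate is achieved with constant $k_2,k_3$ and a schedule $k_1(t)$.
\end{corollary}

\begin{proof}
Set $\hat bu+\hat d=v-k_2\hat x_2-k_3\hat x_3$. Since $C_pB_p=C_pA_pB_p=0$, the system from $v$ to $\hat x_1$ has relative degree three and $\beta=1$. It is controllable by the proof of Theorem~\ref{th:adrc}. For large $\kappa$, choose $k_2$ and $k_3=2\kappa-g_2/g_1$ so that
\[
(s+k_3)(g_1s+g_2)+k_2g_1+g_3=g_1(s+\kappa)^2 .
\]
An eigenvector with eigenvalue $\lambda$ and $\hat x_1=0$ has $\hat x_2=-g_1y$ and $\hat x_3=-(g_1\lambda+g_2)y$. The case $y=0$ was excluded in the proof of Theorem~\ref{th:adrc}. If $y=1$, the equation for $\hat x_3$ forces $\lambda=-\kappa$, and then $u=O(\kappa^2)$. This gives $1=H(-\kappa)u=O(1/\kappa)$, which is impossible for large $\kappa$. So these systems are minimal and form a compact set. Their traces $\tr A_p-g_1-k_3$ tend uniformly to $-\infty$ with $\kappa$, and Theorem~\ref{th:p} applies.
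\end{proof}

\section{Example}

Let $\cP$ consist of the plants $b/(s^3-a_3s^2-a_2s-a_1)$ with $1\le|b|\le10$, $1\le|a_1|\le10$ and $|a_2|,|a_3|\le10$. It contains the plant simulated in~\cite{BSN}, for which $(a_1,a_2,a_3)=(4,1,2)$ and $b=-1$. That plant has trace $2$, so no time-varying PID gains stabilize it. By Theorem~\ref{th:pid}, one PI schedule does stabilize all members with $a_3\le-0.01$, for both signs of $b$.

Now take ADRC with $\hat b=1$ and $g(s)=(s+0.01)^4$. At $\lambda=-0.01$ we have $|\lambda^3H(\lambda)|<10^{-4}$ on $\cP$, so no root is matched. By Corollary~\ref{co:one}, varying $k_1$ alone stabilizes all of $\cP$ at any prescribed rate. The same is true if we add the plant $(s-1)/\big((s-2)(s+1)^4\big)$, which has a different order, a different relative degree and an unstable zero.

\section{Research Directions}

The most important remaining question is quantitative. Our schedules come from nested limits, and we give no bound on their amplitude, their switching rate, or the transients within a period. In particular, the low observer gains here do not imply low sensitivity to noise. The theorems show that a bound on $G$ alone does not restrict which compact sets periodic ADRC can stabilize. A useful notion of low gain must therefore also constrain $K$.

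Two structural questions are also left open. Theorem~\ref{th:pid} assumes a common relative degree, whereas Theorem~\ref{th:adrc} does not. We do not know whether the PID criterion holds when the leading Markov parameter passes through zero within $\cP$. We also do not know whether the stabilization criterion of Theorem~\ref{th:p} extends to even relative degree, or to a widely uncertain high-frequency gain.

\section{Conclusions}

With periodic feedback gains, a fixed and arbitrarily slow ESO suffices to stabilize any compact set of minimal linear SISO plants that have no zero at the origin. When no observer pole is matched, the multipliers of all the plants can be approximately assigned together, subject to continuity and the trace formula. For a common relative degree of at least two, periodic PID control has the same assignment property. In this setting, the only advantage of ADRC over PID control for stabilization is that it can always move the trace.

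\appendix[Proof of Remark~\ref{rm:constant}]

For constant $K$, let $k(s)=s^3+k_3s^2+k_2s+k_1$, and write $k(s)g(s)=s^4D(s)+N(s)$ with $\deg N\le3$. The controller has characteristic polynomial $sD$ and transfer function $-N/(\hat bsD)$, as in~\cite{BSN}. So the closed-loop characteristic polynomial is $sD\pi+N\nu/\hat b$.

Suppose that stabilizing gains exist along a sequence $G\to0$. Let $\|k\|\ge1$ be the norm of the coefficient vector of $k$, and pass to a subsequence with $k/\|k\|\to k_\infty\neq0$. Since $g\to s^4$, we have $D/\|k\|\to k_\infty$ and $N/\|k\|\to0$. The normalized characteristic polynomials therefore converge to $sk_\infty\pi$, which is nonzero and has a root in the open right half-plane. By Hurwitz's theorem they eventually have such a root too, a contradiction.

\end{document}
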